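# A SHORT CONVERGENCE PROOF FOR AN ALTERNATED INERTIAL RELAXED CQ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi, Shehu and Yao proved weak convergence of an alternated inertial relaxed CQ algorithm for consistent split feasibility problems in Hilbert spaces. The constraint sets are level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets. We give a short, self-contained proof of their theorem under the same assumptions on the problem and for a larger range of parameters. The extrapolated points satisfy a one-step recursion without inertia, and a single estimate shows that they are eventually Fejér monotone and asymptotically feasible. The argument also covers the multiple-sets version of the algorithm.

**Key Words and Phrases:** Split feasibility problem, relaxed CQ algorithm, alternated inertia, over-relaxation, Fejér monotonicity.

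**2020 Mathematics Subject Classification:** 47J25, 65K10, 90C25.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of

$$\Omega=\{x\in C: Ax\in Q\}. \tag{1.1}$$

Byrne [3] approached it by the CQ iteration

$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2. \tag{1.2}$$

For level sets of convex functions, Yang [18] replaced $C$ and $Q$ in (1.2) by enclosing half-spaces, onto which projection is explicit. Step sizes that do not require $\|A\|$ were developed in [8, 13]. Shehu and Gibali [14] combined the relaxed CQ method with the alternated inertia of Mu and Peng [9], in which one extrapolates at every second step.

Ogbuisi, Shehu and Yao [10] introduced an alternated inertial, self-adaptive version of a method of Wang [17]. Its basic step is Tseng's forward-backward-forward step [16]. Their main result, [10, Theorem 3.4], is that the iterates converge weakly to a point of $\Omega$. Their proof, the only one known to us, runs through thirty numbered relations. It estimates the odd and even steps and combines them into a two-step inequality for $\{x_{2n}\}$. A second chain of estimates handles the constraint $Ax\in Q$, and the odd iterates are treated last.

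This paper simplifies the proof in three ways.

1. We follow the extrapolated points $w_n$ instead of the iterates $x_n$. They satisfy $w_{n+1}=w_n-\gamma_nd_n$, where parity affects only the scalar $\gamma_n$. No inertial term has to be estimated, and no two-step inequality is needed.
2. We expand one square and keep the residual of the constraint $Ax\in Q$ in the result. This removes the second chain of estimates. It also weakens the conditions $\theta\le1$ and $\alpha_n\le\big(\frac{1-\mu}{1+\mu}\big)^2$ of [10] to $\theta(1+\sup_n\alpha_n)<2/(1+\mu^2)$.
3. The multiple-sets result, [10, Theorem 3.8], follows from the same estimate in a product space.

The individual devices have precedents. Iutzeler and Hendrickx [7, Section 3.3] pointed out that alternated inertia is equivalent to alternated relaxation, and illustrated this on the gradient method. The direction $d_n$ and its separation property appear in Solodov and Tseng [15]; Giselsson [6] treats Tseng's method from this viewpoint. Keeping the residual is customary in the analysis of CQ methods [8, 13], and the product space technique goes back to Pierra [12].

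The estimates closest to ours are those for the relaxed Tseng method by Boţ, Csetnek and Vuong [1] and by Boţ, Sedlmayer and Vuong [2]. The latter paper uses the same step-size rule and, without inertia, allows relaxation parameters below $2/(1+\mu)$. Both papers first prove Tseng's inequality and then relax it, whereas we expand the relaxed step directly. Their convergence theorems concern fixed operators, while here the operator and the constraint set change with $n$. Our proof does not invoke any of these results.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The projection $P_K$ onto a nonempty closed convex subset $K$ of a Hilbert space satisfies

$$\langle x-P_Kx,\;P_Kx-z\rangle\ge0\qquad\text{for all } z\in K. \tag{2.1}$$

Let $K\subseteq H_2$ and $R=I-P_K$. Adding two instances of (2.1) gives $\langle Ra-Rb,P_Ka-P_Kb\rangle\ge0$, that is, $\langle Ra-Rb,a-b\rangle\ge\|Ra-Rb\|^2$. In particular, $R$ is nonexpansive. Hence $f=A^*RA$ is $\|A\|^2$-Lipschitz, and

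$$\langle f(x)-f(y),x-y\rangle\ge\|RAx-RAy\|^2\qquad\text{for all } x,y\in H_1. \tag{2.2}$$

A function $g$ that has a subgradient $\xi$ at $x$ is sequentially weakly lower semicontinuous at $x$, because $g(z)\ge g(x)+\langle\xi,z-x\rangle$ for all $z$.

**Lemma 2.1** (Opial [11]). *Let $S$ be a nonempty subset of a Hilbert space. Suppose that $\{\|w_n-p\|\}$ converges for each $p\in S$ and that all weak sequential cluster points of $\{w_n\}$ lie in $S$. Then $\{w_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak sequential cluster points $p,p'$ coincide. The numbers
$$2\langle w_n,p-p'\rangle=\|w_n-p'\|^2-\|w_n-p\|^2+\|p\|^2-\|p'\|^2$$
converge. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and $p=p'$. □

## 3. Main results

As in [10], let

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\},$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex, with subdifferentials that are everywhere nonempty and bounded on bounded sets. Assume that $\Omega\ne\emptyset$. Given $w_n\in H_1$, choose $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and put

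$$\begin{aligned}C_n&=\{x\in H_1:c(w_n)\le\langle\xi_n,w_n-x\rangle\},\\ Q_n&=\{y\in H_2:q(Aw_n)\le\langle\zeta_n,Aw_n-y\rangle\}.\end{aligned} \tag{3.1}$$

These sets are closed and convex, and the subgradient inequality gives $C\subseteq C_n$ and $Q\subseteq Q_n$. Write $f_n=A^*(I-P_{Q_n})A$. The following is [10, Algorithm 3.1], with a weaker condition on the parameters.

**Algorithm 3.1.** *Initialization:* Take $x_0,x_1\in H_1$, $\tau_1>0$, $\mu\in(0,1)$, $\theta>0$ and $\alpha_n\ge0$ such that

$$\theta\Big(1+\sup_n\alpha_n\Big)<\frac{2}{1+\mu^2}. \tag{3.2}$$

For $n=1,2,\dots$, perform the following steps.

*Step 1:* Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ for odd $n$.

*Step 2:* Put $y_n=P_{C_n}(w_n-\tau_nf_n(w_n))$. Stop if $y_n=w_n$.

*Step 3:* Put

$$x_{n+1}=(1-\theta)w_n+\theta y_n+\theta\tau_n\big(f_n(w_n)-f_n(y_n)\big),$$

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|w_n-y_n\|}{\|f_n(w_n)-f_n(y_n)\|}\Big\},$$

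where the quotient is read as $+\infty$ if its denominator vanishes.

**Remark 3.2.** The hypotheses in [10] are $0<\theta\le1$ and $0\le\alpha_n\le\big(\frac{1-\mu}{1+\mu}\big)^2$. They imply (3.2), since

$$1+\Big(\frac{1-\mu}{1+\mu}\Big)^2<1+\frac{1-\mu}{1+\mu}=\frac2{1+\mu}<\frac2{1+\mu^2}.$$

For example, when $\theta=1$ and $\mu=1/5$, the condition $\alpha_n\le4/9$ is replaced by $\sup_n\alpha_n<12/13$.

We use the notation

$$u_n=w_n-y_n,\qquad v_n=\tau_n\big(f_n(w_n)-f_n(y_n)\big),\qquad d_n=u_n-v_n,\qquad e_n=(I-P_{Q_n})Ay_n.$$

**Lemma 3.3.** *For every $p\in\Omega$,*

$$\langle d_n,y_n-p\rangle\ge\tau_n\|e_n\|^2. \tag{3.3}$$

*Moreover,*

$$c(w_n)\le\|\xi_n\|\,\|u_n\|,\qquad q(Aw_n)\le\|\zeta_n\|\,\|Au_n+e_n\|. \tag{3.4}$$

*In particular, if $y_n=w_n$, then $w_n\in\Omega$.*

*Proof.* We have $d_n-\tau_nf_n(y_n)=(w_n-\tau_nf_n(w_n))-y_n$. Applying (2.1) with $p\in C_n$, and then (2.2) with $(I-P_{Q_n})Ap=0$, gives

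$$\langle d_n,y_n-p\rangle\ge\tau_n\langle f_n(y_n),y_n-p\rangle\ge\tau_n\|e_n\|^2.$$

For (3.4), insert $y_n\in C_n$ and $Ay_n-e_n\in Q_n$ into (3.1). If $y_n=w_n$, then $u_n=d_n=0$, so $e_n=0$ by (3.3) and $w_n\in\Omega$ by (3.4). □

**Theorem 3.4.** *Let $c$ and $q$ be as above and let $\Omega\neq\emptyset$. Then either Algorithm 3.1 stops at a point $w_n\in\Omega$, or $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* By Lemma 3.3, we may assume that the algorithm does not stop. Since each $f_n$ is $\|A\|^2$-Lipschitz, the quotients in Step 3 are bounded away from zero. The nonincreasing sequence $\{\tau_n\}$ therefore has a limit $\tau>0$. By (2.2) and the definition of $\tau_{n+1}$,

$$\langle u_n,v_n\rangle\ge0,\qquad\|v_n\|\le\mu_n\|u_n\|,\qquad\text{where }\ \mu_n=\mu\,\frac{\tau_n}{\tau_{n+1}}\to\mu. \tag{3.5}$$

Step 3 reads $x_{n+1}=w_n-\theta d_n$. If $n$ is odd, then $w_{n+1}=x_{n+1}$. If $n$ is even, then $x_n=w_n$, so $w_{n+1}=w_n-\theta(1+\alpha_{n+1})d_n$. In both cases

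$$w_{n+1}=w_n-\gamma_nd_n,\qquad\theta\le\gamma_n\le\gamma:=\max\Big\{1,\ \theta\big(1+\sup_k\alpha_k\big)\Big\}. \tag{3.6}$$

Let $p\in\Omega$. We expand $\|w_{n+1}-p\|^2$ using $w_n-p=(y_n-p)+u_n$, and then apply (3.3) and (3.5), recalling that $\gamma\ge1$:

$$\begin{aligned}
\frac{\|w_n-p\|^2-\|w_{n+1}-p\|^2}{\gamma_n}
&=2\langle d_n,y_n-p\rangle+2\langle d_n,u_n\rangle-\gamma_n\|d_n\|^2\\
&\ge2\tau\|e_n\|^2+2\langle u_n-v_n,u_n\rangle-\gamma\|u_n-v_n\|^2\\
&=2\tau\|e_n\|^2+(2-\gamma)\|u_n\|^2+2(\gamma-1)\langle u_n,v_n\rangle-\gamma\|v_n\|^2\\
&\ge2\tau\|e_n\|^2+\big(2-\gamma(1+\mu_n^2)\big)\|u_n\|^2.
\end{aligned} \tag{3.7}$$

The last coefficient tends to $2-\gamma(1+\mu^2)$, which is positive by (3.2) and $\mu<1$. Thus $\{\|w_n-p\|\}$ is eventually nonincreasing, and it converges. As $\gamma_n\ge\theta$, the left side of (3.7) tends to zero. Hence $u_n\to0$ and $e_n\to0$.

The sequence $\{w_n\}$ is bounded, and therefore so are $\{\xi_n\}$ and $\{\zeta_n\}$. Now (3.4) gives $\limsup_n c(w_n)\le0$ and $\limsup_n q(Aw_n)\le0$. If $w_{n_k}\rightharpoonup z$, then $Aw_{n_k}\rightharpoonup Az$, and weak lower semicontinuity yields $c(z)\le0$ and $q(Az)\le0$. By Lemma 2.1, $w_n\rightharpoonup\bar x$ for some $\bar x\in\Omega$. Finally, $x_{n+1}-w_n=-\theta(u_n-v_n)\to0$ by (3.5), so $x_n\rightharpoonup\bar x$. □

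By Remark 3.2, this proves [10, Theorem 3.4] in full. Since $x_{2n}=w_{2n}$, inequality (3.7) also contains the eventual Fejér monotonicity of the even iterates obtained there.

We turn to the multiple-sets problem [5], whose solution set is

$$\Omega_{MSFP}=\{x\in H_1:\ c_i(x)\le0\ \ (1\le i\le t),\quad q_j(Ax)\le0\ \ (1\le j\le r)\}.$$

Here $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ satisfy the assumptions made on $c$ and $q$. Define $C_{i,n}$ and $Q_{j,n}$ as in (3.1), using $\xi_{i,n}\in\partial c_i(w_n)$ and $\zeta_{j,n}\in\partial q_j(Aw_n)$. Fix weights $l_i,\lambda_j>0$. The following is [10, Algorithm 3.5], again under the weaker condition (3.2).

**Algorithm 3.5.** Run Algorithm 3.1 with $C_n=H_1$ and

$$f_n=\sum_{i=1}^tl_i(I-P_{C_{i,n}})+\sum_{j=1}^r\lambda_jA^*(I-P_{Q_{j,n}})A.$$

**Theorem 3.6.** *Let $c_i$ and $q_j$ be as above and let $\Omega_{MSFP}\ne\emptyset$. Then either Algorithm 3.5 stops at a point $w_n\in\Omega_{MSFP}$, or $\{x_n\}$ converges weakly to a point of $\Omega_{MSFP}$.*

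*Proof.* Give $H_1^t\times H_2^r$ the Hilbert norm defined by $\|(a,b)\|^2=\sum_il_i\|a_i\|^2+\sum_j\lambda_j\|b_j\|^2$, and set

$$Bx=(x,\dots,x,Ax,\dots,Ax),\qquad K_n=\prod_{i=1}^tC_{i,n}\times\prod_{j=1}^rQ_{j,n}.$$

Then $B^*(a,b)=\sum_il_ia_i+\sum_j\lambda_jA^*b_j$, and $P_{K_n}$ acts componentwise. Hence $f_n=B^*(I-P_{K_n})B$.

The derivations of (3.3) and (3.5)–(3.7) used no property of $C_n$ and $Q_n$ except that they are closed convex sets containing $p$ and $Ap$, respectively. These relations therefore hold for $p\in\Omega_{MSFP}$, with $B,K_n$ in place of $A,Q_n$ and with $e_n=(I-P_{K_n})By_n$.

The components of $Bu_n+e_n$ are $w_n-P_{C_{i,n}}y_n$ and $Aw_n-P_{Q_{j,n}}Ay_n$. In place of (3.4), the definitions of $C_{i,n}$ and $Q_{j,n}$ thus give

$$c_i(w_n)\le\frac{\|\xi_{i,n}\|}{\sqrt{l_i}}\,\|Bu_n+e_n\|,\qquad q_j(Aw_n)\le\frac{\|\zeta_{j,n}\|}{\sqrt{\lambda_j}}\,\|Bu_n+e_n\|. \tag{3.8}$$

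If the algorithm stops, then $u_n=d_n=0$, so $e_n=0$ by (3.3) and $w_n\in\Omega_{MSFP}$ by (3.8). Otherwise, (3.7) shows that $\{\|w_n-p\|\}$ converges for every $p\in\Omega_{MSFP}$ and that $u_n\to0$ and $e_n\to0$. The subgradients in (3.8) are then bounded, so weak lower semicontinuity places every weak sequential cluster point of $\{w_n\}$ in $\Omega_{MSFP}$. Lemma 2.1 and $x_{n+1}-w_n\to0$ complete the proof. □
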